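# Hiding High-Order Functions: The Exact Key Rate for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much key a symmetric-key cipher needs in order to hide every function of the plaintext that has no component of order $k$ or less. A function is hidden if it is exactly uncorrelated with every function of the ciphertext; for predicates, this is perfect secrecy. The question arises from the generalized one-time pad of Calmon *et al.* For every memoryless source on a finite alphabet and $k=\lfloor\kappa n\rfloor$, we give a single-letter formula for the optimal key rate, allowing randomized encryption and a vanishing probability of decryption error. We prove a finite-blocklength converse and a strong converse, and we construct ciphers that attain the formula.

For a Bernoulli($p$) source, the optimal rate is the binary entropy $h_b(\epsilon)$, where $2\sqrt{\epsilon(1-\epsilon)}=(2\sqrt{p(1-p)}-\kappa)^+$. For a uniform source on $q\ge3$ symbols, in contrast, sending $k$ symbols in the clear and padding the rest minimizes the key entropy among error-free ciphers at every blocklength. The converse also yields entropy bounds for arbitrary low-degree functions.

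## 1 Introduction

A key with less entropy than the message cannot conceal everything about the message [1]. It can, however, conceal selected functions of it completely. This raises the question of how the length of the key depends on the functions to be protected.

Calmon *et al.* [2, Sec. 6.3] studied this question for $n$ uniform bits encrypted with a non-uniform one-time pad. They showed that a predicate is perfectly hidden when the Fourier transform of the pad vanishes on the spectrum of the predicate. Their main example is the class $\Phi_k$ of predicates with no Fourier weight below level $k$. A pad of i.i.d. Bernoulli($\epsilon$) bits, of entropy $nh_b(\epsilon)$, leaks at most $(1-2\epsilon)^k$ bits about each member of $\Phi_k$ [2, Example 8].

Our aim is to find how far this example can be improved if no leakage is tolerated. Let
$$\beta(t)\triangleq2\sqrt{t(1-t)}.$$
We show that, for $0<\epsilon<1/2$, a pad of entropy $nh_b(\epsilon)+o(n)$ hides $\Phi_k$ *perfectly* for all $k>(1-\beta(\epsilon))n$. No cipher with this key rate, additive or not, attains a smaller constant. This is one case of a formula for all finite-alphabet memoryless sources (Theorem 1), which we obtain through two lines of analysis.

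### 1.1 The Converse Approach

We assign to each pair of random variables a number $C(X;U)$, the *degree cost* of revealing $U$ about $X$. If a ciphertext $Y$ hides the functions of order above $k$ of a memoryless plaintext $X^n$, then
$$\sum_{i=1}^nC(X_i;Y,X^{i-1})\le k .$$
To prove this, we build from the cipher a function that is analytic and bounded by one in the unit disc. Secrecy forces a zero of order $n-k$ at the origin, and the degree costs appear in the derivative at the boundary.

### 1.2 The Constructive Approach

We then show that any memoryless channel from $X$ to $U$ can be simulated, on average over the source, by a channel whose transition probabilities have degree at most $nC(X;U)+o(n)$. The simulated output is sent in the clear, and the key is spent on resolving the list that remains.

### 1.3 Related work

Approximate secrecy is inexpensive. Li and El Gamal [3] showed that, for uniform bits, a stream cipher with $2\log(1/\lambda)+\log n+O(1)$ key bits keeps all correlations between plaintext and ciphertext below $\lambda$. We consider correlation exactly zero.

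For uniform bits, our problem amounts to finding the least entropy of a probability mass function of degree $k$. Samorodnitsky's logarithmic Sobolev inequality [4] gives the bound $nh_b(\epsilon)$, with $\beta(\epsilon)=1-k/n$, for *sums of squares* of polynomials of degree $k/2$. Polyanskiy and Samorodnitsky [5] proved the corresponding sharp $L_2$ uncertainty principle; see [6], [7] for further results relative to the $L_2$ norm. The achievability of our rate for uniform bits is essentially the sharpness half of that principle. These are the closest results to ours. They do not give a converse for ciphers, whose transition probabilities need not be sums of such squares.

For arbitrary polynomials of degree $k$ on the cube, Eskenazis and Ivanisvili [8] used complex analysis to prove $\|f\|_2\le c^k\|f\|_1$ with $c=2.69076$. Ivanisvili and Xie [9] lowered the constant and showed that $c\ge\sqrt3$ is necessary. Such an inequality bounds the key entropy below by $n-2k\log c$, which is vacuous for $k\ge0.64n$ whatever the best $c$ may be. Our bound is asymptotically tight at every ratio $k/n$ and for every memoryless source. Over $q\ge3$ symbols, a nonzero function of degree $k$ has support of size at least $q^{n-k}$ [10]. Proposition 2 strengthens this from support size to entropy.

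Several ideas are borrowed from elsewhere. Our construction is modelled on quantum query algorithms, whose output probabilities are sums of squares of low-degree polynomials [11]. We were guided in particular by van Dam's oracle interrogation [12] and the Las Vegas complexity of Belovs and Yolcu [13]. The adaptive weights in the converse were suggested by Kothari's oracle identification algorithm [14]. Our rational functions have the form of complex geodesics of the $\ell_1$ ball [15], and Definition 2 modifies Alberti's variational formula for fidelity [16]. The proofs do not rely on results from these works.

### 1.4 Notation

The alphabet $\mathcal X$ has $q\ge2$ elements, and $p$ is a distribution on $\mathcal X$ with full support. Logarithms are in base 2. We write $t^+=\max\{t,0\}$ and $\langle\nu,g\rangle=\sum_a\nu(a)g(a)$, and $\|\cdot\|$ is the Euclidean norm.

A function on $\mathcal X^n$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. It has *order above $k$* if it is orthogonal in $L_2(p^n)$ to all functions of degree at most $k$.

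For $\Delta>0$, the Fejér kernel $\mathsf k_\Delta(\theta)=(1-\cos\Delta\theta)/(\pi\Delta\theta^2)$ is a probability density on $\mathbb R$. It satisfies
$$\int\mathsf k_\Delta(\theta)e^{\mathrm it\theta}d\theta=\Big(1-\frac{|t|}{\Delta}\Big)^+,\qquad\int\mathsf k_\Delta(\theta)\min\{1,n\theta^2\}\,d\theta\le\frac{3\sqrt n}{\Delta},\tag{1}$$
where the inequality follows from $\mathsf k_\Delta(\theta)\le2/(\pi\Delta\theta^2)$.

### 1.5 Communication and threat model

Alice observes $X^n\sim p^n$ and shares with Bob a key $K$ that is independent of $X^n$. From $X^n$, $K$ and private randomness she produces a ciphertext $Y$ in a finite set. Bob computes $\mathsf{Dec}(Y,K)$, and the error probability is $\mathsf e=\Pr\{\mathsf{Dec}(Y,K)\ne X^n\}$. Eve knows the cipher, observes $Y$, and has unlimited computational power.

### 1.6 Organization of the paper

Section 2 defines the secrecy requirement and the degree cost. Section 3 states the main theorem and proves the converses, and Section 4 gives the construction. Section 5 evaluates the key rate for particular sources. Sections 6 and 7 contain a discussion and concluding remarks.

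## 2 Secrecy Above Order $k$

Following [2, Sec. 6], we measure what Eve learns about a function by the minimum mean-squared error of estimating it.

**Definition 1.** A cipher is *secret above order $k$* if $\mathsf{mmse}(\phi(X^n)|Y)=\mathbb E[\phi(X^n)^2]$ for every real function $\phi$ of order above $k$.

**Lemma 1.** *A cipher is secret above order $k$ if and only if every likelihood $\ell_y(\mathbf x)\triangleq\Pr\{Y=y\mid X^n=\mathbf x\}$ has degree at most $k$.*

*Proof.* The equality in Definition 1 holds exactly when $\mathbb E[\phi(X^n)|Y]=0$, that is, when $\phi$ is orthogonal to every $\ell_y$. The result follows by taking orthogonal complements. ∎

**Example 1.** For uniform bits, the functions of order above $k$ are spanned by the parities of more than $k$ bits. A $\pm1$-valued variable with zero conditional mean given $Y$ is independent of $Y$. Hence Definition 1 says precisely that $I(\phi(X^n);Y)=0$ for all $\phi\in\Phi_{k+1}$.

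**Example 2.** For a uniform source on $\mathbb F_q$, expand in additive characters. Definition 1 then says that every linear form with more than $k$ nonzero coefficients is independent of $Y$.

**Example 3.** Alice may send $k=\lfloor\kappa n\rfloor$ symbols in the clear, compress the others, and encrypt them with a one-time pad. This cipher is secret above order $k$ and has key rate $(1-\kappa)H(X)$.

We now introduce the quantity that governs the tradeoff.

**Definition 2.** For distributions $\nu,\mu$ on $\mathcal X$, where $\mu$ has full support, let
$$F(\nu,\mu)\triangleq\Big(\sum_a\sqrt{\nu(a)\mu(a)}\Big)^2,\qquad\Gamma(\nu,\mu)\triangleq\inf_{g\in\mathcal G(\mu)}\langle\nu,g\rangle,$$
where
$$\mathcal G(\mu)\triangleq\{g:\mathcal X\to[\tfrac12,\infty)\mid\langle\mu,1/g\rangle\le1\}.$$
For $X\sim p$ and a finite-valued $U$, the *degree cost* is
$$C(X;U)\triangleq2\sup_\mu\Big\{F(p,\mu)-\mathbb E\,\Gamma(p_{X|U},\mu)\Big\}.\tag{2}$$
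Here $p_{X|U}$ is the random posterior, and $\mu$ ranges over distributions with full support.

**Lemma 2.** *The function $\Gamma(\cdot,\mu)$ is concave and upper semicontinuous, and $\max\{\frac12,F(\nu,\mu)\}\le\Gamma(\nu,\mu)\le1$. Furthermore,*
$$2\Gamma(\nu,\mu)-1=\sup_{v\ge0}\Big\{\frac{v^2}2-\sum_a\Big[\big(v\sqrt{\mu(a)}-\sqrt{\nu(a)}\big)^+\Big]^2\Big\}.\tag{3}$$

*Proof.* The first two properties hold for any infimum of linear functions. The bounds follow from $g\ge\frac12$, from the Cauchy–Schwarz inequality $F(\nu,\mu)\le\langle\nu,g\rangle\langle\mu,1/g\rangle$, and from the choice $g\equiv1$.

Writing $t_a=2g(a)$, we see that $2\Gamma-1$ is the infimum of $\sum_a\nu(a)(t_a-1)$ over $t_a\ge1$ with $\sum_a\mu(a)/t_a\le\frac12$. This convex program is strictly feasible, so Lagrange duality applies. With multiplier $v^2$, it gives (3), because
$$\inf_{t\ge1}\Big\{\nu(a)(t-1)+\frac{v^2\mu(a)}t\Big\}=v^2\mu(a)-\Big[\big(v\sqrt{\mu(a)}-\sqrt{\nu(a)}\big)^+\Big]^2.\qquad∎$$

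## 3 The Key Rate

### 3.1 Definition and Fundamental Limits

**Definition 3.** A rate $R$ is *achievable at order $\kappa$* if, for all large $n$, there are ciphers that are secret above order $\lfloor\kappa n\rfloor$, use a uniform key with at most $2^{nR}$ values, and have $\mathsf e\to0$. The *key rate* $R_p(\kappa)$ is the infimum of the achievable rates.

**Theorem 1.** *For every memoryless source $p$ on a finite alphabet and every $0<\kappa\le1$,*
$$R_p(\kappa)=\rho_p(\kappa)\triangleq\inf\{H(X|U):C(X;U)\le\kappa\},\tag{4}$$
*where $X\sim p$ and $U$ is finite-valued. Moreover, if $R<\rho_p(\kappa)$, then $\mathsf e\to1$ for every sequence of ciphers that are secret above order $\lfloor\kappa n\rfloor$ and have at most $2^{nR}$ keys.*

The converse statements are proved in this section, and achievability in Section 4. It suffices to let $U$ take $2q+3$ values (Remark 1 in the appendix).

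### 3.2 A Finite-Blocklength Converse

The converse is based on the following one-letter lemma.

**Lemma 3.** *Let $\mu$ have full support, let $g\in\mathcal G(\mu)$, and write $F=F(p,\mu)$. Define*
$$m_a(z)\triangleq\sqrt{F\mu(a)}+z\Big(\sqrt{p(a)}-\sqrt{F\mu(a)}\Big),\qquad w(a)\triangleq1+2g(a)-2\sqrt{\frac{F\mu(a)}{p(a)}}.$$
*There are rational functions $z\mapsto N_z(a,a')$, $a,a'\in\mathcal X$, with real coefficients and no poles in $|z|\le1$, such that:*

1. *for $|z|=1$, we have $\sum_a|N_z(a,a')|\le|m_{a'}(z)|^2$ and $\sum_{a'}|m_{a'}(z)|^2=1$;*
2. *$\sum_{a'}N_0(a,a')=0$ for every $a$;*
3. *$N_z(a,a')=\mathbb 1_{a=a'}\,p(a)\big(1+w(a)(z-1)\big)+O(|z-1|^2)$ as $z\to1$.*

*Proof.* Let
$$A_a(z)\triangleq\frac{1+z}{(1+z)+(2g(a)-1)(1-z)},$$
which is the constant 1 if $g(a)=\frac12$. Since $g(a)\ge\frac12$, it has no pole in the closed disc. On the unit circle $(1-z)/(1+z)$ is imaginary, so $|A_a|^2+|1-A_a|^2=1$ there. We also have
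$$A_a(0)=\frac1{2g(a)},\qquad A_a(1)=1,\qquad A_a'(1)=g(a)-\frac12.$$

Set
$$\lambda_a\triangleq\frac{\mu(a)A_a(0)^2}{\sum_{a'}\mu(a')(1-A_{a'}(0))^2}.$$
The denominator exceeds the sum of the numerators by $1-\langle\mu,1/g\rangle\ge0$. It is therefore positive, and $\sum_a\lambda_a\le1$. Define
$$N_z(a,a')\triangleq\Big(\mathbb 1_{a=a'}A_{a'}(z)^2-\lambda_a\big(1-A_{a'}(z)\big)^2\Big)m_{a'}(z)^2 .$$

The first part of property 1 follows from the triangle inequality. The second holds because $\sqrt{F\mu}$ and $\sqrt p-\sqrt{F\mu}$ are orthogonal real vectors with squared norms $F$ and $1-F$. Property 2 follows from $m_{a'}(0)^2=F\mu(a')$ and the choice of $\lambda_a$. For property 3, note that $(1-A_{a'})^2$ vanishes to second order at 1, while $A_a^2m_a^2$ has value $p(a)$ and logarithmic derivative $w(a)$ there. ∎

Observe that the bound in property 1 does not involve $g$. This allows $g$ to depend on the ciphertext and on the earlier symbols.

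**Theorem 2.** *Let $0\le k\le n$. Every cipher that is secret above order $k$ satisfies*
$$\sum_{i=1}^nC(X_i;Y,X^{i-1})\le k.\tag{5}$$
*Consequently,*
$$H(K)\ge n\rho_p(k/n)-h_b(\mathsf e)-\mathsf e\,n\log q.\tag{6}$$

*Proof.* Choose a full-support distribution $\mu_i$ for each $i$. Then choose a function $g\in\mathcal G(\mu_i)$ for each triple $(i,y,\mathbf x^{i-1})$. Let $N^{i,y,\mathbf x^{i-1}}$, $w^{i,y,\mathbf x^{i-1}}$ and $m^i$ be given by Lemma 3, and define
$$T_{y,\mathbf x}(z)\triangleq\sum_{\mathbf x'\in\mathcal X^n}\ell_y(\mathbf x')\prod_{i=1}^nN_z^{i,y,\mathbf x^{i-1}}(x_i,x_i'),\qquad w(y,\mathbf x)\triangleq\sum_{i=1}^nw^{i,y,\mathbf x^{i-1}}(x_i).$$
We examine $T_{y,\mathbf x}$ at the origin, on the unit circle, and at $z=1$.

Fix $(y,\mathbf x)$. By Lemma 1, $\ell_y$ is a sum of functions that each depend on a set $\mathcal J$ of at most $k$ coordinates. The contribution of such a function to $T_{y,\mathbf x}$ contains the factor $\sum_{a'}N_z^{i,y,\mathbf x^{i-1}}(x_i,a')$ for every $i\notin\mathcal J$. By property 2, $T_{y,\mathbf x}$ has a zero of order at least $n-k$ at the origin.

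Now let $|z|=1$. For fixed $y$ and $\mathbf x'$, sum over $x_n$, then over $x_{n-1}$, and so on, using property 1 each time. Since $\ell_y\ge0$ and $\sum_y\ell_y\equiv1$,
$$\sum_{y,\mathbf x,\mathbf x'}\ell_y(\mathbf x')\prod_i\big|N_z^{i,y,\mathbf x^{i-1}}(x_i,x'_i)\big|\le\sum_{\mathbf x'}\sum_y\ell_y(\mathbf x')\prod_i|m^i_{x_i'}(z)|^2=1.\tag{7}$$

Finally, let $P$ be the joint law of $(Y,X^n)$. Property 3 gives $T_{y,\mathbf x}(1)=P(y,\mathbf x)$ and $T'_{y,\mathbf x}(1)=P(y,\mathbf x)w(y,\mathbf x)$.

Let $S\triangleq\sum_{y,\mathbf x}T_{y,\mathbf x}$. The maximum principle, applied to $S(z)/z^{n-k}$, shows that $S(t)\le t^{n-k}$ for $0<t<1$. Since $S(1)=1$, it follows that
$$n-k\le S'(1)=\mathbb E\,w(Y,X^n)=\sum_{i=1}^n\Big(1+2\,\mathbb E\,g^{i,Y,X^{i-1}}(X_i)-2F(p,\mu_i)\Big).$$
Taking the infimum over each $g$ separately, and then over each $\mu_i$, proves (5).

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of all else, and let $U=(I,Y,X^{I-1})$. A supremum of averages is at most the average of the suprema, so (5) gives $C(X_I;U)\le k/n$. Therefore
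$$n\rho_p(k/n)\le nH(X_I|U)=H(X^n|Y)\le H(K)+H(X^n|Y,K),$$
and (6) follows from Fano's inequality. ∎

### 3.3 The Strong Converse

**Proposition 1.** *Suppose that, for some $\eta>0$ and infinitely many $n$, there is a cipher that is secret above order $k=\lfloor\kappa n\rfloor$, has at most $2^{nR}$ keys, and satisfies $\mathsf e\le1-\eta$. Then $R\ge\rho_p(\kappa)$.*

*Proof.* We first bound the lower tail of $w$. In the previous proof, take every $\mu_i$ equal to a fixed $\mu$, and take every $g$ from a fixed finite set $\mathcal G_0\subset\mathcal G(\mu)$. Implicit constants depend only on $p$, $\mu$ and $\mathcal G_0$.

Let $n\theta^2\le1$. By property 3, the term $\mathbf x'=\mathbf x$ of $T_{y,\mathbf x}(e^{\mathrm i\theta})$ equals
$$P(y,\mathbf x)e^{\mathrm i\theta w(y,\mathbf x)}\big(1+O(n\theta^2)\big).$$
These terms contribute $1-O(n\theta^2)$ to the left side of (7), so all other terms together contribute $O(n\theta^2)$. Using (7) alone when $n\theta^2>1$, we obtain, for every real $\theta$,
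$$\sum_{y,\mathbf x}\big|e^{-\mathrm i\theta w(y,\mathbf x)}T_{y,\mathbf x}(e^{\mathrm i\theta})-P(y,\mathbf x)\big|=O(\min\{1,n\theta^2\}).$$
The Taylor series of $T_{y,\mathbf x}$ contains only powers $z^j$ with $j\ge n-k$. If $w(y,\mathbf x)\le n-k-\Delta$, then (1) shows that $e^{-\mathrm i\theta w(y,\mathbf x)}T_{y,\mathbf x}(e^{\mathrm i\theta})$ integrates to zero against $\mathsf k_\Delta$. Summing over these pairs and using (1) again gives
$$P\{w\le n-k-\Delta\}=O(\sqrt n/\Delta).\tag{8}$$

Let $P'$ be the law of $(Y,X^n)$ conditioned on correct decryption, so that $P'\le P/\eta$. With $I$ as before, let $\nu_n$ be the conditional law of $X_I$ given $(I,Y,X^{I-1})$ under $P'$. Given $Y$, a correctly decrypted plaintext takes at most $2^{nR}$ values, so $\mathbb E'H(\nu_n)\le R$. The law of large numbers and $P'\le P/\eta$ give $\mathbb E'\nu_n\to p$. Along a subsequence, $\nu_n$ converges in law to a random distribution $\nu$ with $\mathbb E\nu=p$ and $\mathbb EH(\nu)\le R$.

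For each triple $(i,y,\mathbf x^{i-1})$ of positive $P'$-probability, choose the $g\in\mathcal G_0$ that minimizes $\langle\nu_n,g\rangle$. Choose the others arbitrarily. Since $w/n$ is bounded, (8) with $\Delta=n^{2/3}$ gives $\mathbb E'w/n\ge1-\kappa-o(1)$. In the limit,
$$2\Big(F(p,\mu)-\mathbb E\min_{g\in\mathcal G_0}\langle\nu,g\rangle\Big)\le\kappa.$$
Let $\mathcal G_0$ increase to a countable dense subset of $\mathcal G(\mu)$. By monotone convergence, $2(F(p,\mu)-\mathbb E\Gamma(\nu,\mu))\le\kappa$. This holds for every $\mu$.

Now draw $X$ from $\nu$, and let $U$ be the cell containing $\nu$ in a finite partition of the simplex. Concavity of $\Gamma$ gives $C(X;U)\le\kappa$. As the cells shrink, $H(X|U)\to\mathbb EH(\nu)\le R$. ∎

## 4 Cipher Design

### 4.1 Necessity of a nonlinear design

For uniform bits, the construction in [2] reveals a syndrome $\mathbf HX^n$ and encrypts the position within the coset. Secrecy above order $k$ requires every word in the row space of $\mathbf H$ to have weight at most $k$. A space of dimension $r$ contains a word of weight at least $r$, namely the one that is all ones on an information set. Thus $\mathbf H$ has rank at most $k$, and the scheme does no better than Example 3.

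### 4.2 A construction based on squares

Fix a finite-valued $U$ that is not independent of $X$, and write $W(u|a)=\Pr\{U=u\mid X=a\}$. Let $\mathcal S=\mathcal U\times\{0,1\}$, and call the symbols $(u,1)$ *marked*.

**Lemma 4.** *There are numbers $r_u$ for $u\in\mathcal U$, and numbers $L_a>0$ and vectors $\sigma_a,\tau_a\in\mathbb R^{\mathcal S}$ for $a\in\mathcal X$, such that:*

1. *$\sigma_a(u,0)^2+\sigma_a(u,1)^2=W(u|a)$ and $\|\tau_a\|=L_a$;*
2. *$\sigma_a(u,0)+\tau_a(u,0)=(1+L_a)r_u$;*
3. *$2\delta+\gamma\le C(X;U)$, where*
$$\delta\triangleq\frac12\sum_ap(a)\big(L_a-\langle\sigma_a,\tau_a\rangle\big),\qquad\gamma\triangleq\sum_{a,u}p(a)\sigma_a(u,1)^2 .$$

*Proof.* See the appendix. ∎

Note that $\|\sigma_a\|=1$ and $\delta\ge0$. Define
$$v_a(z)\triangleq\frac{(1+z)\sigma_a+(1-z)\tau_a}{(1+z)+L_a(1-z)}.$$
This function has no pole in the closed unit disc. It has norm one on the unit circle, because $\sigma_a$ and $\tau_a$ are real and $(1-z)/(1+z)$ is imaginary there. Moreover,
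$$v_a(1)=\sigma_a,\qquad v_a'(1)=\tfrac12(L_a\sigma_a-\tau_a).\tag{9}$$
By property 2, *the unmarked entries of $v_a(0)$ do not depend on $a$.*

Let $\Delta=n^{2/3}$. Expand $v_{x_1}(z)\otimes\dots\otimes v_{x_n}(z)=\sum_{j\ge0}V_{\mathbf x,j}z^j$, and define $\psi_{\mathbf x}\in\mathbb R^{\mathcal S^n}$ by
$$\psi_{\mathbf x}\triangleq\sum_j\Big(1-\frac{|j-n\delta|}\Delta\Big)^+V_{\mathbf x,j}=\int\mathsf k_\Delta(\theta)e^{-\mathrm in\delta\theta}\bigotimes_{i=1}^nv_{x_i}(e^{\mathrm i\theta})\,d\theta.\tag{10}$$
The integral is an average of unit vectors, so $\|\psi_{\mathbf x}\|\le1$ for every $\mathbf x$.

Call $\mathbf s\in\mathcal S^n$ *admissible* if it has at most $n\gamma+\Delta$ marked symbols. Fix $\eta>0$ and let $Q=\lceil2^{n(H(X|U)+\eta)}\rceil$. If $\mathbf s$ has $\mathcal U$-components $u_1,\dots,u_n$, its *list* consists of those $\mathbf x$ with $\prod_ip_{X|U}(x_i|u_i)\ge1/Q$, in a fixed order. Each list has at most $Q$ entries.

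**Scheme 1.** The key $K$ is uniform on $\mathbb Z_Q$.

*Encryption:* Given $\mathbf x$, Alice draws a label. It equals each admissible $\mathbf s$ with probability $\psi_{\mathbf x}(\mathbf s)^2$, and equals $\perp$ with the remaining probability. Let $\mathsf{pos}\in\mathbb Z_Q$ be the position of $\mathbf x$ in the list of the label, or 0 if there is no such position. Alice sends the label together with $\mathsf{pos}+K\bmod Q$.

*Decryption:* Bob subtracts $K$ and outputs the indicated entry of the list. If there is no such entry, he outputs a fixed string.

**Theorem 3.** *Scheme 1 is secret above order $\lfloor nC(X;U)+3n^{2/3}\rfloor$, and its error probability tends to zero.*

*Proof.* Fix an admissible $\mathbf s$, with marked positions $\mathcal M$. The entry $V_{\mathbf x,j}(\mathbf s)$ is a sum, over $j_1+\dots+j_n=j$, of products of one-letter Taylor coefficients. A factor with $i\notin\mathcal M$ and $j_i=0$ does not depend on $\mathbf x$. Each product therefore depends only on the coordinates in $\mathcal M$ and at most $j$ others.

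When two such products are multiplied, the coordinates in $\mathcal M$ are counted only once. Hence $\mathbf x\mapsto\psi_{\mathbf x}(\mathbf s)^2$ has degree at most
$$|\mathcal M|+2(n\delta+\Delta)\le nC(X;U)+3\Delta.$$
The probability of $\perp$ is one minus a sum of these functions, so it obeys the same bound. The second part of the ciphertext is uniform and independent of the plaintext and the label. Secrecy follows from Lemma 1.

We turn to the error probability. Write $\sigma_{\mathbf x}=\bigotimes_i\sigma_{x_i}$ and
$$\xi(\theta)\triangleq e^{-\mathrm i\delta\theta}\sum_ap(a)\langle\sigma_a,v_a(e^{\mathrm i\theta})\rangle .$$
Then $|\xi|\le1$, and (9) gives $\xi(0)=1$ and $\xi'(0)=0$. Thus $|\xi(\theta)^n-1|=O(\min\{1,n\theta^2\})$. By (10) and (1),
$$\mathbb E\langle\sigma_{X^n},\psi_{X^n}\rangle=\int\mathsf k_\Delta(\theta)\xi(\theta)^nd\theta=1-O(n^{-1/6}).$$
Both vectors have norm at most one, so $\mathbb E\|\psi_{X^n}-\sigma_{X^n}\|^2\to0$. By the Cauchy–Schwarz inequality,
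$$\mathbb E\sum_{\mathbf s}\big|\psi_{X^n}(\mathbf s)^2-\sigma_{X^n}(\mathbf s)^2\big|\le2\,\mathbb E\|\psi_{X^n}-\sigma_{X^n}\|\to0.\tag{11}$$

Suppose the label were drawn with probabilities $\sigma_{\mathbf x}(\mathbf s)^2$. Then the pairs $(X_i,U_i)$ would be i.i.d. copies of $(X,U)$, and the number of marks would be binomial with mean $n\gamma$. With probability tending to one, the label would be admissible and its list would contain $X^n$. By (11), the same is true of Scheme 1. ∎

*Proof of Theorem 1.* Proposition 1 gives the converse and the strong converse. For achievability, let $C(X;U)\le\kappa$, and obtain $U'$ by erasing $U$ independently with probability $\eta$. Since $\Gamma(p,\mu)\ge F(p,\mu)$,
$$C(X;U')\le(1-\eta)\kappa<\kappa,\qquad H(X|U')\le H(X|U)+\eta\log q.$$
Apply Theorem 3 to $U'$ and let $\eta\to0$. If $U$ is independent of $X$, compression followed by a one-time pad suffices. ∎

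## 5 Key Rates of Particular Sources

### 5.1 Binary sources

In this subsection we identify a binary distribution with the probability of one of its symbols.

**Corollary 1.** *For a Bernoulli($p$) source and $0<\kappa\le1$,*
$$R_p(\kappa)=h_b(\epsilon),\qquad\text{where }\epsilon\in[0,\tfrac12]\text{ and }\beta(\epsilon)=(\beta(p)-\kappa)^+.$$
*For $p=\frac12$, the least entropy of a one-time pad that perfectly hides $\Phi_{\lfloor\kappa n\rfloor+1}$ lies between $nh_b(\epsilon)$ and $nh_b(\epsilon)+o(n)$.*

*Proof.* The function $2F(\nu,\mu)-\beta(\mu)\beta(\nu)$ is affine in $\nu$. Since $\Gamma\ge F$ and $\beta$ is concave,
$$2\big(F(p,\mu)-\mathbb E\Gamma(p_{X|U},\mu)\big)\le\beta(\mu)\big(\beta(p)-\mathbb E\beta(p_{X|U})\big)\le\beta(p)-\mathbb E\beta(p_{X|U}).$$
For $\mu=\frac12$, every positive $g$ with $\langle\mu,1/g\rangle\le1$ satisfies $g\ge\frac12$. The Cauchy–Schwarz bound in Lemma 2 is then tight, so $\Gamma=F$, and both inequalities are equalities. Therefore
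$$C(X;U)=\beta(p)-\mathbb E\beta(p_{X|U}).$$

Write $h_b(t)=\zeta(\beta(t))$. For $t=(1-\tanh s)/2$ with $s>0$, we have $\beta(t)=1/\cosh s$ and $\zeta'(\beta(t))=(\log e)\,s/\sinh s$. Hence $\zeta$ is increasing and convex. If $C(X;U)\le\kappa$, Jensen's inequality gives
$$H(X|U)\ge\zeta\big((\beta(p)-\kappa)^+\big)=h_b(\epsilon).$$
Equality holds when $X$ is the output of a binary symmetric channel with input $U$ and crossover probability $\epsilon$. Such a $U$ exists because $\epsilon\le\min\{p,1-p\}$.

For pads, the lower bound is (6) with $\mathsf e=0$. For the upper bound, Theorem 1 and Fano's inequality give ciphers with $H(X^n|Y)\le nh_b(\epsilon)+o(n)$. Some posterior $p_{X^n|Y=y}$ has at most this entropy. It is proportional to $\ell_y$, so it has degree at most $\lfloor\kappa n\rfloor$. A one-time pad drawn from it has likelihoods that are translates of it, and Lemma 1 applies. ∎

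**Example 4.** For uniform bits, the key rate is about $0.355$ at $\kappa=0.5$ and about $0.025$ at $\kappa=0.9$. The syndrome construction needs $0.5$ and $0.1$, respectively.

### 5.2 Uniform sources on larger alphabets

Among uniform sources, only the binary one admits such a saving. We use the logarithmic Sobolev inequality of Diaconis and Saloff-Coste [17, Thm. A.1]. For the uniform distribution $\mu$ on $q\ge3$ points and any distribution $\nu$, it states that
$$\log q-H(\nu)\le\frac{q\log(q-1)}{q-2}\,\mathrm{Var}_\mu\big(\sqrt{\nu/\mu}\big)=\frac{q\log(q-1)}{q-2}\big(1-F(\nu,\mu)\big).\tag{12}$$

**Corollary 2.** *For a uniform source on $q\ge3$ symbols and $0<\kappa\le1$, we have $R_p(\kappa)=(1-\kappa)\log q$. For all $0\le k\le n$, the least key entropy of an error-free cipher that is secret above order $k$ is exactly $(n-k)\log q$.*

*Proof.* The constant in (12) is at most $2\log q$. For $q=3$ this reads $\log8\le\log9$, and for $q\ge4$ it follows from $q/(q-2)\le2$. Thus $H(\nu)\ge(2F(\nu,\mu)-1)\log q$ for every $\nu$. We claim that, in fact,
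$$H(\nu)\ge(2\Gamma(\nu,\mu)-1)\log q.\tag{13}$$

Given $v>0$, write the pointwise minimum of $\nu$ and $v^2\mu$ as $t\nu'$, where $\nu'$ is a distribution and $0<t\le1$. The expression in braces in (3) equals
$$-\frac{v^2}2+2v\sqrt{tF(\nu',\mu)}-t\le t\big(2F(\nu',\mu)-1\big)\le\frac{tH(\nu')}{\log q}\le\frac{H(\nu)}{\log q},$$
where the last step uses concavity of entropy. This proves (13).

Taking $\mu=p$ in (2) now gives $C(X;U)\ge1-H(X|U)/\log q$. Hence $\rho_p(\kappa)\ge(1-\kappa)\log q$ for $0\le\kappa\le1$, and both lower bounds follow from (6). Padding $n-k$ symbols attains them. ∎

### 5.3 When the key rate vanishes

**Corollary 3.** *Let $p_*=\max_ap(a)$ and $0<\kappa\le1$. Then $R_p(\kappa)=0$ if and only if*
$$\kappa\ge\kappa_0\triangleq\beta\big(\max\{p_*,\tfrac12\}\big).$$

*Proof.* The point mass at $a$ has $\Gamma$-value $\max\{\frac12,\mu(a)\}$. We first show that $C(X;X)\le\kappa_0$. Lemma 2 gives $C(X;X)\le1$, which settles the case $p_*\le\frac12$.

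Suppose $p_*>\frac12$, and let $t$ be the mass that $\mu$ gives to the most likely symbol. Merging the other symbols does not decrease $F$. Twice the expression in braces in (2) is therefore at most
$$\beta(p_*)\beta(t)+\Big[2p_*t+2(1-p_*)(1-t)-p_*\max\{1,2t\}-(1-p_*)\Big].$$
The bracket equals $(2p_*-1)(2t-1)$ for $t\le\frac12$ and $(1-p_*)(1-2t)$ for $t\ge\frac12$. It is never positive, so $C(X;X)\le\kappa_0$.

Conversely, take $\mu=p$ if $p_*\le\frac12$. Otherwise, give mass $\frac12$ to the most likely symbol and distribute the rest in proportion to $p$. In both cases $2F(p,\mu)-1=\kappa_0$, and every point mass has $\Gamma$-value $\frac12$. If $H(X|U_j)\to0$, the posteriors approach the set of point masses in probability. Since $\Gamma$ is bounded and upper semicontinuous, $\liminf_jC(X;U_j)\ge\kappa_0$. ∎

## 6 Discussion

### 6.1 An uncertainty principle in $L_1$

For uniform sources, the converse does not need the likelihoods to be nonnegative. It therefore gives a statement about arbitrary low-degree functions.

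**Proposition 2.** *Let $f:\mathcal X^n\to\mathbb R$ be nonzero and of degree at most $k\le n$, and let $P_f=|f|/\sum_{\mathbf x}|f(\mathbf x)|$. If $q\ge3$, then $H(P_f)\ge(n-k)\log q$. If $q=2$, then $H(P_f)\ge nh_b(\epsilon)$, where $\beta(\epsilon)=1-k/n$.*

*Proof.* In the proof of Theorem 2, let $p$ and every $\mu_i$ be the uniform distribution $\mu$, so that $|m_a(z)|^2=1/q$. Use a single $y$, replace $\ell_y$ by $q^nf/\sum_{\mathbf x}|f(\mathbf x)|$, and set $S=\sum_{\mathbf x}\operatorname{sgn}(f(\mathbf x))\,T_{y,\mathbf x}$.

As before, $|S|\le1$ on the circle, $S(1)=1$, and $S$ vanishes to order at least $n-k$ at the origin. The bound $S'(1)\ge n-k$ gives
$$\sum_{i=1}^n\mathbb E\big[2\Gamma(\nu_i,\mu)-1\big]\ge n-k,$$
where $\nu_i$ is the conditional law of $X_i$ given $X^{i-1}$ under $P_f$. For $q\ge3$, apply (13) and the chain rule. For $q=2$, use $2\Gamma(\nu,\mu)-1=\beta(\nu)$ and the convexity of $\zeta$. ∎

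Indicators of subcubes attain the first bound. The second is asymptotically tight by Corollary 1.

### 6.2 Scope of the results

Secrecy in Scheme 1 is exact, and only decryption is approximate. For a function with more than two values, Definition 1 guarantees that the conditional mean does not change, which is weaker than independence from the ciphertext. We make no claim that Scheme 1 is computationally efficient. We have not determined the error-free key entropy for non-uniform sources, or the key rate when exponentially small correlations are allowed.

## 7 Conclusions

We characterized the key rate needed to hide all high-order functions of a finite-alphabet memoryless source, under randomized encryption and vanishing error. For uniform bits, the key entropy of the i.i.d. pad of [2] suffices, up to $o(n)$, for perfect secrecy above order $(1-2\sqrt{\epsilon(1-\epsilon)})n$, and this constant cannot be improved. For uniform sources on larger alphabets, no error-free cipher uses less key entropy than a one-time pad on $n-k$ symbols.

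## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[2] F. P. Calmon, M. Médard, M. Varia, K. R. Duffy, M. M. Christiansen, and L. M. Zeger, "Hiding symbols and functions: New metrics and constructions for information-theoretic security," arXiv:1503.08513.

[3] C. T. Li and A. El Gamal, "Maximal correlation secrecy," arXiv:1412.5374.

[4] A. Samorodnitsky, "A modified logarithmic Sobolev inequality for the Hamming cube and some applications," arXiv:0807.1679.

[5] Y. Polyanskiy and A. Samorodnitsky, "Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube," arXiv:1606.07491.

[6] N. Kirshner and A. Samorodnitsky, "A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres," arXiv:1909.11929.

[7] T. Weinberger, "Subspace uncertainty and sharp sampling thresholds on the Boolean cube," arXiv:2610.12358.

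[8] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," arXiv:1902.02406.

[9] P. Ivanisvili and X. Xie, "Grokability in five inequalities," arXiv:2605.05193.

[10] A. Valyuzhenich and K. Vorob'ev, "Minimum supports of functions on the Hamming graphs with spectral constraints," *Discrete Math.*, vol. 342, 2019.

[11] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, vol. 48, 2001.

[12] W. van Dam, "Quantum oracle interrogation: Getting all information for almost half the price," in *Proc. FOCS*, 1998.

[13] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv:2301.02003.

[14] R. Kothari, "An optimal quantum algorithm for the oracle identification problem," in *Proc. STACS*, 2014.

[15] M. Jarnicki, P. Pflug, and R. Zeinstra, "Geodesics for convex complex ellipsoids," *Ann. Scuola Norm. Sup. Pisa*, vol. 20, 1993.

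[16] P. M. Alberti, "A note on the transition probability over C\*-algebras," *Lett. Math. Phys.*, vol. 7, 1983.

[17] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, 1996.

## Appendix: Proof of Lemma 4

We may assume that every $u\in\mathcal U$ has positive probability. For $M>0$ and $\mathbf c\in[0,\infty)^{\mathcal U}$, write $|\mathbf c|=\sum_uc_u$ and define
$$J_a(M,\mathbf c)\triangleq2M-1-\frac{M^2}2(1+|\mathbf c|)+\sum_u\Big[\big(M\sqrt{c_u}-\sqrt{W(u|a)}\big)^+\Big]^2 .$$
This function is convex in $\mathbf c$, since the $u$th term of the sum has the nondecreasing derivative $M\big(M-\sqrt{W(u|a)/c_u}\big)^+$. For $\mathbf M=(M_a)_{a\in\mathcal X}$, let
$$J(\mathbf M,\mathbf c)\triangleq\sum_ap(a)J_a(M_a,\mathbf c),\qquad\bar J(\mathbf c)\triangleq\sup_{\mathbf M}J(\mathbf M,\mathbf c).$$
We find a saddle point of $J$, bound its value by $C(X;U)$, and read off the required vectors.

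*Maximization over $\mathbf M$.* Let $|\mathbf c|<1$ and put $t=1/M$. Then
$$\frac1{2M}\frac{\partial J_a}{\partial M}=t-\frac{1+|\mathbf c|}2+\sum_u\sqrt{c_u}\Big(\sqrt{c_u}-t\sqrt{W(u|a)}\Big)^+.\tag{14}$$
As a function of $t$, the right side has slope at least $1-\sqrt{|\mathbf c|}>0$. It is negative at $t=0$ and positive at $t=1$. Hence $J_a(\cdot,\mathbf c)$ has a unique stationary point $M_a(\mathbf c)>1$. This point is the global maximizer, and it depends continuously on $\mathbf c$.

*Minimization over $\mathbf c$.* The function $\bar J$ is lower semicontinuous, and $\bar J(\mathbf 0)=1$. If $|\mathbf c|=1$, then, as $M\to\infty$,
$$J_a(M,\mathbf c)=2M\Big(1-\sum_u\sqrt{c_uW(u|a)}\Big)+O(1).$$
The rows of $W$ are not all equal, so this is unbounded for some $a$, and $\bar J(\mathbf c)=\infty$. Thus $\bar J$ attains its minimum over $\{|\mathbf c|\le1\}$ at some $\mathbf c^*$ with $|\mathbf c^*|<1$. Put $\mathbf M^*=\mathbf M(\mathbf c^*)$.

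Take any $\mathbf c\ge0$. For small $s>0$, let $\mathbf c_s=(1-s)\mathbf c^*+s\mathbf c$. By convexity,
$$\bar J(\mathbf c^*)\le J(\mathbf M(\mathbf c_s),\mathbf c_s)\le(1-s)\bar J(\mathbf c^*)+sJ(\mathbf M(\mathbf c_s),\mathbf c).$$
Rearranging and letting $s\to0$ gives
$$\bar J(\mathbf c^*)\le\inf_{\mathbf c\ge0}J(\mathbf M^*,\mathbf c).\tag{15}$$

*The value.* Given any $\mathbf M$, put $\alpha^2=\sum_ap(a)M_a^2$ and $\mu(a)=p(a)M_a^2/\alpha^2$. Let $\nu_u=p_{X|U=u}$ and $v_u=\alpha\sqrt{c_u/p_U(u)}$. Then
$$J(\mathbf M,\mathbf c)=2\alpha\sqrt{F(p,\mu)}-1-\frac{\alpha^2}2-\sum_up_U(u)\Big\{\frac{v_u^2}2-\sum_a\Big[\big(v_u\sqrt{\mu(a)}-\sqrt{\nu_u(a)}\big)^+\Big]^2\Big\}.$$
By (3),
$$\inf_{\mathbf c\ge0}J(\mathbf M,\mathbf c)=2\alpha\sqrt{F(p,\mu)}-\frac{\alpha^2}2-2\,\mathbb E\Gamma(p_{X|U},\mu)\le2\big(F(p,\mu)-\mathbb E\Gamma(p_{X|U},\mu)\big).\tag{16}$$
Together with (15), this shows that $\bar J(\mathbf c^*)\le C(X;U)$.

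*The vectors.* Let $r_u=\sqrt{c_u^*}$. Fix $a$, write $M=M_a^*$, and set
$$e_u=\big(Mr_u-\sqrt{W(u|a)}\big)^+,\qquad d_u=\sqrt{\big(W(u|a)-M^2r_u^2\big)^+}.$$
Listing the unmarked entries first, define
$$L_a=M-1,\qquad\sigma_a=(M\mathbf r-\mathbf e,\ \mathbf d),\qquad\tau_a=(\mathbf e,\ \mathbf d).$$
Property 2 is immediate. Considering the two signs of $Mr_u-\sqrt{W(u|a)}$ separately gives $(Mr_u-e_u)^2+d_u^2=W(u|a)$.

The vanishing of (14) says that $2\langle\mathbf r,\mathbf e\rangle=M(1+\|\mathbf r\|^2)-2$. Since $\|\sigma_a\|=1$,
$$\|\tau_a\|^2=1-M^2\|\mathbf r\|^2+2M\langle\mathbf r,\mathbf e\rangle=(M-1)^2,$$
which completes property 1. The same identity gives
$$J_a(M,\mathbf c^*)=M-1-\langle M\mathbf r-\mathbf e,\mathbf e\rangle=L_a-\langle\sigma_a,\tau_a\rangle+\|\mathbf d\|^2 .$$
Averaging over $a$ yields $2\delta+\gamma=\bar J(\mathbf c^*)\le C(X;U)$, which is property 3. ∎

**Remark 1.** Equality holds in (16) when $\alpha=2\sqrt{F(p,\mu)}$, so $C(X;U)\le\bar J(\mathbf c)$ for every channel and every $\mathbf c$. This gives a cardinality bound for (4). Hold $\mathbf M^*$, the posteriors $\nu_u$ and the ratios $c_u^*/p_U(u)$ fixed, and vary the weights $p_U(u)$. The $q$ probabilities of $X$, the $q$ expressions (14), $|\mathbf c|$, $J$ and $H(X|U)$ are all affine in these weights. By Carathéodory's theorem, they can be preserved with at most $2q+3$ nonzero weights. The new variable has the same conditional entropy, and its degree cost is at most $\bar J(\mathbf c^*)\le C(X;U)$.
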